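# A Row-Wise Convergence Proof for Stochastic Sign and Spectral Descent with Adaptive Batch Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign and spectral optimizers turn an unbiased gradient estimate into a biased search direction. Naganuma et al. (2026a) showed that a batch size proportional to a non-Euclidean gradient noise scale (GNS) controls this bias, giving the deterministic convergence rates up to explicit constants. Their analysis has three lemmas and two parallel convergence proofs, and its spectral case rests on the concavity of the matrix square root. We replace the three lemmas with a single four-line calculation: expand an inner product by rows and apply Cauchy–Schwarz. The standard basis gives signSGD, and an eigenbasis of the noise covariance gives spectral descent. All rates and constants are retained. We also prove the convergence of the iterates, which the original theorems assert without an argument.

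## 1. Introduction

Choosing a batch size means weighing the accuracy of a gradient against its cost. For SGD, the norm test (Byrd et al., 2012) and the *gradient noise scale* (McCandlish et al., 2018) make this choice by comparing noise with signal in the Euclidean norm. Stochastic sign descent (signSGD; Bernstein et al., 2018) and stochastic spectral descent (specSGD; Carlson et al., 2015) take their steps in other norms, and so call for other measures of noise.

Naganuma et al. (2026a) supplied these measures. Their main theoretical result, stated as Theorem A.4 for signSGD and Theorem A.5 for specSGD, concerns batches of size $\theta^{-2}$ times the GNS. It gives sublinear rates for nonconvex objectives and a linear rate under strong convexity, with the noise entering only through the factor $1-\theta$.

The earlier arguments known to us reach such bounds in two stages. They first control the bias by the dual norm of the gradient error, and then estimate the expectation of that norm. For specSGD the second stage concerns the singular values of a random matrix, and a matrix inequality is brought in to handle it.

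This intermediate quantity is unnecessary. Every row of a spectral update has length at most one *in every orthonormal basis*, just as every entry of a sign update has size at most one. We may therefore work in the basis that diagonalizes the noise covariance, where the spectral case is the same calculation as the sign case.

**Contributions.** We give one self-contained proof of both theorems, with their original constants. It needs no matrix concavity, matrix inverse or regularization, and it never takes the nuclear norm of the noise. The simplification lies in Lemma 3.1; the summation that follows it is standard. Two points in the printed statements need correction: two norms are interchanged in the spectral smoothness assumption, and the condition called strong convexity does not force a unique minimizer. Appendix B shows by example that both corrections are necessary.

## 2. Background

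Consider minimizing $\mathcal L(X)=\mathbb E_\xi[\ell(X;\xi)]$ over $\mathbb R^{m\times n}$, with inner product $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Vectors are the case $n=1$. Sample gradients are unbiased and have finite second moments. We assume that $\mathcal L^*=\inf\mathcal L$ is finite and that, for a norm $\|\cdot\|$ with dual $\|\cdot\|_*$ and some $L>0$,

$$
\|\nabla\mathcal L(X)-\nabla\mathcal L(Y)\|_*\le L\|X-Y\|\qquad\text{for all }X,Y. \tag{1}
$$

### 2.1 Stochastic Steepest Descent

A steepest descent direction $P(G)$ maximizes $\langle G,\cdot\rangle$ over the unit ball:

$$
\|P(G)\|\le1,\qquad \langle G,P(G)\rangle=\max_{\|Q\|\le 1}\langle G,Q\rangle=\|G\|_*. \tag{2}
$$

- **signSGD.** Here $n=1$, the primal and dual norms are $\ell_\infty$ and $\ell_1$, and $P(G)=\operatorname{sign}(G)$.
- **specSGD.** The norms are the spectral norm $\mathcal S_\infty$ and the nuclear norm $\mathcal S_1$, and $P(G)=UV^\top$ for the reduced SVD $G=U\Sigma V^\top$. Property (2) holds because $\langle G,Q\rangle=\sum_j\Sigma_{jj}(U^\top QV)_{jj}\le\operatorname{tr}\Sigma$, with equality at $Q=UV^\top$.

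Starting from a fixed $X_0$, the method averages $B_k$ fresh i.i.d. sample gradients at $X_k$ to form $G_k$, and sets

$$
X_{k+1}=X_k-\eta_kP_k,\qquad P_k=P(G_k),\qquad \eta_k\ge0 .
$$

We write $H_k=\nabla\mathcal L(X_k)$, and $\mathbb E_k$ for expectation conditional on the history before batch $k$ is drawn.

### 2.2 Gradient Noise Scales and Earlier Analyses

Let $C_k=\mathbb E_k[(\nabla\ell(X_k;\xi)-H_k)(\nabla\ell(X_k;\xi)-H_k)^\top]$ be the $m\times m$ row covariance of one sample. The GNS of Naganuma et al. (2026a) is $\nu_k^2/\|H_k\|_*^2$, where

$$
\nu_k=\sum_{i}\sqrt{[C_k]_{ii}}\quad\text{(signSGD)},\qquad\qquad \nu_k=\operatorname{tr}C_k^{1/2}\quad\text{(specSGD)}.
$$

In their notation these are $\|\sigma_k\|_1$ and $\|C_{\mathrm{row},k}^{1/2}\|_{\mathcal S_1}$. Fix $\theta\in(0,1)$. We allow any positive integer $B_k$, determined by the history, such that

$$
B_k\ge\frac{\nu_k^2}{\theta^2\|H_k\|_*^2}\qquad\text{whenever }H_k\ne0. \tag{3}
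$$

The original rule is the case of equality. The inequality also permits rounding up.

**Existing bounds on the bias.** Drop the index $k$ and put $E=G-H$. The pathwise estimate $\langle H,P(G)\rangle\ge\|H\|_*-2\|E\|_*$, used for instance by Naganuma et al. (2026b), leads only to $1-2\theta$. To reach $1-\theta$, Naganuma et al. (2026a) combine Hölder's inequality with Jensen's inequality for the dual norm (their Lemma A.1). They then prove $\mathbb E\|E\|_*\le\nu/\sqrt B$ twice: by scalar Jensen for $\ell_1$ (Lemma A.2), and by Jensen for the matrix square root for $\mathcal S_1$ (Lemma A.3).

The shortest substitute for the last lemma that we know in the optimization literature is the weighted inequality

$$
\|E\|_{\mathcal S_1}^2\le\operatorname{tr}(\Lambda)\operatorname{tr}(E^\top\Lambda^{-1}E),\qquad \Lambda\succ0,
$$

of An et al. (2025, Lemma 8), also used by Yu et al. (2026, Lemma D.4). On this route one proves the inequality, chooses $\Lambda=C^{1/2}+\varepsilon I$, takes expectations and lets $\varepsilon\to0$. The first stage is still required. Related covariance assumptions appear in the analyses of Tao et al. (2026a) for fixed batches and Tao et al. (2026b) for momentum. None of these results is used below.

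## 3. Row-Wise Analysis of Non-Euclidean GNS

We pair the noise directly with the update, one row at a time.

**Lemma 3.1.** *Let $G$ be the average of $B$ i.i.d. random matrices with mean $H$ and row covariance $C$, and let $P=P(G)$. Let $u_1,\dots,u_m$ be a nonrandom orthonormal basis of $\mathbb R^m$ with $\|P^\top u_i\|_2\le1$ for all $i$. Then*

$$
\mathbb E\langle H,P\rangle\ \ge\ \|H\|_*-\frac1{\sqrt B}\sum_{i=1}^m\sqrt{u_i^\top Cu_i}.
$$

Appendix A contains the proof, whose ingredients are classical. Comparing a sample maximizer with the population maximizer is the basic step in the analysis of empirical risk minimization. The row expansion is a dual form of the bound of the nuclear norm by the sum of row lengths. Passing to the eigenbasis of an average, as we do below, is familiar from proofs of convexity for trace functions (see Carlen, 2010). Our contribution is to apply these devices directly to the update, so that no norm or trace inequality has to be proved along the way.

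### 3.1 Sign Descent: The Standard Basis

Take $u_i=e_i$. Then $P_k^\top u_i$ is an entry of a sign vector, so it has size at most one. Also $u_i^\top C_ku_i=[C_k]_{ii}$, so the sum in Lemma 3.1 is $\nu_k$.

### 3.2 Spectral Descent: The Covariance Eigenbasis

Take an orthonormal eigenbasis of $C_k$, which is fixed once we condition on the history. Then $\|P_k^\top u_i\|_2\le\|P_k\|_{\mathcal S_\infty}\le1$. The numbers $u_i^\top C_ku_i$ are the eigenvalues of $C_k$, so the sum is again $\nu_k$. Zero eigenvalues need no special treatment.

### 3.3 Convergence Guarantees

For either method, Lemma 3.1 and the rule (3) now give

$$
\boxed{\ \mathbb E_k\langle H_k,P_k\rangle\ \ge\ (1-\theta)\|H_k\|_*\ } \tag{4}
$$

When $H_k=0$, both sides vanish for any batch size. Nothing more about the noise is needed.

**Theorem 3.2** (Naganuma et al., 2026a, Theorems A.4 and A.5). *Assume (1), and run signSGD or specSGD with batch sizes satisfying (3). Put $\Delta_k=\mathbb E\mathcal L(X_k)-\mathcal L^*$.*

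1. *If $K\ge1$ and $\eta_k=1/\sqrt{LK}$, then*
$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|H_k\|_*\le\frac{\sqrt L}{(1-\theta)\sqrt K}\Big(\Delta_0+\frac12\Big). \tag{5}
$$

2. *If the $\eta_k$ are deterministic, with $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$, then*
$$
\liminf_{k\to\infty}\mathbb E\|H_k\|_*=0. \tag{6}
$$

3. *If $\eta_k=(1-\theta)\|H_k\|_*/L$, then for every $K\ge1$,*
$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|H_k\|_*^2\le\frac{2L\Delta_0}{(1-\theta)^2K}. \tag{7}
$$
*Suppose in addition that, for some $\mu>0$,*
$$
2\mu(\mathcal L(X)-\mathcal L^*)\le\|\nabla\mathcal L(X)\|_*^2\qquad\text{for all }X. \tag{8}
$$
*Then*
$$
\Delta_{k+1}\le\rho\,\Delta_k,\qquad \rho=1-(1-\theta)^2\frac\mu L, \tag{9}
$$
*and $X_k$ converges almost surely to a minimizer $X_\infty$. Either $\Delta_0=0$ and the sequence is constant, or $\rho\in[0,1)$ and*
$$
\big(\mathbb E\|X_k-X_\infty\|^2\big)^{1/2}\le\sqrt{\frac{2\Delta_0}{L}}\;\frac{\rho^{k/2}}{1-\sqrt\rho}. \tag{10}
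$$
*In particular, if $\mathcal L$ is strongly convex, the iterates converge linearly in mean square to its unique minimizer.*

For specSGD, the original states (6) with the spectral norm of the gradient. That version follows because $\|\cdot\|_{\mathcal S_\infty}\le\|\cdot\|_{\mathcal S_1}$.

## 4. Conclusion

The $\ell_1$ and nuclear noise scales both measure noise by a sum of row standard deviations, in a basis where the rows of the update have length at most one. This is why a single Cauchy–Schwarz estimate handles both.

The proof also covers networks that mix sign and spectral layers with a common learning rate. Give the parameters the maximum of the layer norms, whose dual is the sum of the layer duals. Adding Lemma 3.1 over the layers gives (4), and hence Theorem 3.2, with $\nu_k$ equal to the sum of the layer values. The argument does not cover momentum, where the input to $P$ is no longer conditionally unbiased.

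## Appendix A. Proofs of the Theoretical Results

**Proof of Lemma 3.1.**

$$
\begin{aligned}
\|H\|_*-\mathbb E\langle H,P\rangle
&=\mathbb E\big[\langle G,P(H)\rangle-\langle H,P\rangle\big]
&&\text{since }\mathbb EG=H,\\
&\le\mathbb E\langle G-H,P\rangle
&&\text{since }P\text{ maximizes }\langle G,\cdot\rangle,\\
&=\textstyle\sum_i\mathbb E\big\langle (G-H)^\top u_i,\;P^\top u_i\big\rangle
&&\text{since }\textstyle\sum_iu_iu_i^\top=I,\\
&\le\textstyle\sum_i\big(\mathbb E\|(G-H)^\top u_i\|_2^2\big)^{1/2}
&&\text{by Cauchy–Schwarz in }L^2\text{ and }\|P^\top u_i\|_2\le1.
\end{aligned}
$$

Variances of independent samples add, so $\mathbb E\|(G-H)^\top u_i\|_2^2=u_i^\top Cu_i/B$. ∎

**Proof of Theorem 3.2.** Each step has length at most $\eta_k$, which is deterministic or a continuous function of $X_k$. By induction each $X_k$ is bounded, so the expectations below are finite.

By (1) and $\|P_k\|\le1$,

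$$
\mathcal L(X_k)-\mathcal L(X_{k+1})=\int_0^{\eta_k}\langle\nabla\mathcal L(X_k-tP_k),P_k\rangle\,dt\ \ge\ \eta_k\langle H_k,P_k\rangle-\frac L2\eta_k^2 .
$$

Since $\eta_k$ is known before the batch is drawn, (4) gives

$$
\mathbb E\Big[(1-\theta)\eta_k\|H_k\|_*-\frac L2\eta_k^2\Big]\le\Delta_k-\Delta_{k+1}. \tag{11}
$$

*Parts 1 and 2.* Summing (11) and using $\Delta_K\ge0$,

$$
(1-\theta)\sum_{k<K}\eta_k\,\mathbb E\|H_k\|_*\le\Delta_0+\frac L2\sum_{k<K}\eta_k^2 .
$$

For $\eta_k=1/\sqrt{LK}$ this is (5). In part 2 the right side stays bounded while $\sum_k\eta_k$ diverges, which forces (6).

*Part 3.* With this learning rate, (11) reads

$$
\frac L2\,\mathbb E\eta_k^2=\frac{(1-\theta)^2}{2L}\,\mathbb E\|H_k\|_*^2\le\Delta_k-\Delta_{k+1}. \tag{12}
$$

Summing gives (7), and inserting (8) gives (9).

For the iterates we use the finite-length argument of Polyak (1963). If $\Delta_0=0$, then $H_0=0$ and the method never moves. Otherwise $0\le\Delta_1\le\rho\Delta_0$ shows that $\rho\in[0,1)$, and (12) and (9) give

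$$
\mathbb E\|X_{k+1}-X_k\|^2\le\mathbb E\eta_k^2\le\frac{2\Delta_0}{L}\rho^k .
$$

The $L^2$ norms of the increments are thus bounded by a geometric sequence. Hence $X_k$ converges almost surely and in $L^2$, and summing the tail gives (10). By Fatou's lemma, $\mathbb E[\mathcal L(X_\infty)-\mathcal L^*]\le\lim_k\Delta_k=0$, so $X_\infty$ is almost surely a minimizer. ∎

## Appendix B. Examining the Printed Statements

The following examples are not part of the proof. They account for the two places where Theorem 3.2 corrects the printed wording. In both, the original batch rule holds with equality.

**Spectral smoothness.** Theorem A.5 of Naganuma et al. (2026a) assumes, in words, smoothness with respect to the spectral norm, and its proof uses the descent inequality that follows from (1). Its displayed condition, however, has the norms interchanged:

$$
\|\nabla\mathcal L(X)-\nabla\mathcal L(Y)\|_{\mathcal S_\infty}\le L\|X-Y\|_{\mathcal S_1}. \tag{13}
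$$

This must be a misprint, because the theorem fails under (13). On $\mathbb R^{6\times6}$, take $\ell(X;\xi)=\frac\xi2\|X\|_F^2$ with $\xi$ uniform on $\{\frac12,\frac32\}$, and let $\theta=\frac12$. Then (13) and (8) hold with $L=\mu=1$. Since $C_k=\frac14X_kX_k^\top$, the batch size is one. From $X_0=I$, the learning rate of part 3 produces $X_k=(-2)^kI$, which diverges.

If only (13) is available, then (1) holds with constant $r^2L$, where $r=\min(m,n)$, because $\|\cdot\|_{\mathcal S_1}\le r\|\cdot\|_{\mathcal S_\infty}$. Theorem 3.2 applies with that constant.

**Uniqueness of the limit.** The original theorems call (8) strong convexity and conclude convergence to a unique optimum. Strong convexity in the usual sense is

$$
\mathcal L(Y)\ge\mathcal L(X)+\langle\nabla\mathcal L(X),Y-X\rangle+\frac\mu2\|Y-X\|^2\qquad\text{for all }X,Y.
$$

Minimizing over $Y$ gives (8), and taking $X$ to be a minimizer gives uniqueness. Under this reading, Theorem 3.2 proves the whole assertion.

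Condition (8) alone is the Polyak–Łojasiewicz inequality, and under it the limit can be random. Run signSGD on $\ell(x;\xi)=\frac12[x]_1^2+\xi[x]_2$, with $\xi$ uniform on $\{\pm1\}$, $\theta=\frac12$ and $x_0=(2,0)$. Conditions (1) and (8) hold with $L=\mu=1$. The learning rate of part 3 gives $[x_k]_1=2^{1-k}$, $\eta_k=2^{-k}$ and $B_k=4^k$. The second coordinate has independent increments, the first of which is uniform on $\{\pm1\}$, so its limit has variance at least one. Thus, under (8) alone, $X_\infty$ in (10) cannot be replaced by a deterministic point.
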